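# Exact Families of Graphs for Feedback Stabilization of Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeled graph encodes linear matrix inequalities (LMIs) for the feedback stabilization of a discrete-time switched linear system under arbitrary switching. We determine which families of graphs give necessary and sufficient conditions for stabilizability in all state dimensions. The answer rests on a graph invariant, the *horizon* $h$, which generalizes the order of a De Bruijn graph and is computed by linear programming. For a system with $n$ states and $M\ge2$ modes, the decay rate returned by any graph is at most $(Mnh)^{4/h}$ times the best rate achievable by nonlinear feedback. Conversely, a graph of finite horizon loses a factor of at least $2^{1/(96h\log_2 4h)}$ on some autonomous system with fewer than $16h$ states. In the robust case, a family of graphs characterizes stabilizability if and only if its horizons are unbounded and each member contains a complete subgraph. In the mode-dependent case, completeness is replaced by completeness with one step of look-ahead.

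## 1 Introduction

Fix an integer $M\ge 2$. Given pairs $\mathcal F=\{(A_i,B_i)\}_{i\in\langle M\rangle}$ in $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, we study the system

$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$

whose switching signal $\sigma:\mathbb N\to\langle M\rangle:=\{1,\dots,M\}$ is arbitrary. There are two standard stabilization problems:

- the *robust* problem, in which $u(k)$ is a function of $x(k)$;
- the *mode-dependent* problem, in which $u(k)$ is a function of $x(k)$ and $\sigma(k)$.

Both can be characterized by polyhedral Lyapunov functions, at the price of bilinear conditions (Blanchini et al., 2007). Della Rossa et al. (2024) obtained sufficient LMI conditions by attaching a quadratic form and feedback gains to each node of a complete graph. Their examples use De Bruijn graphs, whose performance improves with their order, and they conjectured that this hierarchy detects every robustly stabilizable system. Alves Lima et al. (2025) then proved that another hierarchy, the feedback trees, is necessary and sufficient in both problems.

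These conditions descend from the path-complete Lyapunov functions used for stability analysis ($B_i=0$). There, a graph gives a valid criterion exactly when it is path-complete (Jungers et al., 2017). Accuracy bounds are known for particular constructions, such as the factor $n^{1/(2l+2)}$ for De Bruijn graphs of order $l$ (Ahmadi et al., 2014). Lifts and simulations compare one graph with another (Philippe et al., 2019; Debauche et al., 2022; Jongeneel & Jungers, 2025), and a graph can be refined to suit a given system (Ninite & Jungers, 2026).

The conditions of Della Rossa et al. (2024) allow general graphs, but their measure of quality, the order, is defined only for De Bruijn graphs. This suggests a question that, to our knowledge, has not been considered even for stability analysis: *what plays the role of the order for an arbitrary graph, and which families of graphs are free of conservatism?*

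We answer it by defining the horizon $h$ of a graph. Informally, the horizon is large when every node either remembers a long stretch of past modes or predicts a long stretch of future modes. Time is measured by a clock that may run unevenly but must be correct on every cycle. For every graph of finite horizon, the worst-case logarithmic gap to the optimal rate in dimension $n\ge16h$ is $1/h$, up to factors logarithmic in $M$, $n$ and $h$ (Corollary 1). We also determine the graphs whose LMIs imply stabilizability. Together, these results characterize the exact families (Theorems 1 and 2).

The exactness of feedback trees and of De Bruijn graphs follows by computing their horizons. More generally, a family of complete graphs that is non-conservative for stability analysis is automatically non-conservative for both synthesis problems. Our constants are not optimized, and for stability on De Bruijn graphs the bound of Ahmadi et al. (2014) is sharper.

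Section 2 sets up the problem and introduces the horizon. Section 3 treats the robust case and Section 4 the mode-dependent case. Section 5 concludes.

**Notation:** Words over $\langle M\rangle$ are written in chronological order. The empty word is $\epsilon$, and $|w|$ is the length of $w$. The prefixes and suffixes of $w$ include $\epsilon$ and $w$. For vectors $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced norm. The standard basis vectors are $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. We set $F_i=[A_i\ \ B_i]$ and $\Pi=[I_n\ \ 0]$, both of size $n\times(n+m)$.

## 2 Preliminaries

### 2.1 Stabilization Notions and Graph-Based Conditions

System (1) is *robust feedback stabilizable* (RFS) if some feedback $u=\Phi(x)$ makes it globally asymptotically stable, uniformly in $\sigma$. It is *mode-dependent feedback stabilizable* (MDFS) if some feedback $u=\Phi_\sigma(x)$ does so. It is *autonomous* if all $B_i$ vanish.

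We compare graphs with the best causal controller. A *plan from $x$* is a family of state-input pairs $z_w\in\mathbb R^{n+m}$, indexed by all words, such that

$$\Pi z_\epsilon=x,\qquad \Pi z_{wi}=F_iz_w\quad\text{for all } w \text{ and } i.$$

Any controller that does not see the current or future modes generates plans, even if it is nonlinear and has memory.

**Definition 1 (Optimal rate).** The number $\rho(\mathcal F)$ is the infimum of the $r>0$ such that from every $x$ there is a plan with $\sup_w r^{-|w|}|\Pi z_w|<\infty$.

For autonomous systems, $\rho$ is the joint spectral radius. The following known fact is proved for completeness.

**Lemma 1.** *If (1) is RFS, then $\rho(\mathcal F)<1$.*

**Proof.** Let the columns of $L_w$ be the closed-loop plans from $\mathbf e_1,\dots,\mathbf e_n$. For some $T\ge1$ we have $\|\Pi L_w\|\le1/2$ whenever $|w|=T$. Write any word as $w=w_1\cdots w_kv$ with $|w_j|=T$ and $|v|<T$. Then $z_w=L_v(\Pi L_{w_k})\cdots(\Pi L_{w_1})x$ is a plan from $x$, so $\rho(\mathcal F)\le2^{-1/T}$. $\square$

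A *graph* $\mathcal G=(S,E)$ has a finite nonempty node set $S$ and labeled edges $E\subseteq S\times S\times\langle M\rangle$. Paths may repeat nodes and edges. The graph *contains a complete subgraph* if there is a nonempty $S'\subseteq S$ such that, for all $a\in S'$ and $i\in\langle M\rangle$, some $b\in S'$ satisfies $(a,b,i)\in E$. It is *complete* if one can take $S'=S$.

**Definition 2 (Rate of a graph).** The number $\gamma_{\mathcal G}(\mathcal F)$ is the infimum of the $\gamma>0$ for which there are matrices $P_a\succ0$ and $K_a\in\mathbb R^{m\times n}$, $a\in S$, with

$$(A_i+B_iK_a)^\top P_b(A_i+B_iK_a)\preceq\gamma^2P_a\qquad\forall(a,b,i)\in E.\tag{2}$$

For fixed $\gamma$, these are LMIs in $P_a^{-1}$ and $K_aP_a^{-1}$. The robust conditions of Della Rossa et al. (2024) are feasible exactly when $\gamma_{\mathcal G}(\mathcal F)<1$. Multiplying all $F_i$ by $r>0$ multiplies both $\rho$ and $\gamma_{\mathcal G}$ by $r$. Neither depends on the state coordinates.

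**Proposition 1** (Della Rossa et al., 2024, Proposition 3). *If $\mathcal G$ contains a complete subgraph, then $\rho(\mathcal F)\le\gamma_{\mathcal G}(\mathcal F)$, and $\gamma_{\mathcal G}(\mathcal F)<1$ implies that (1) is RFS.*

Indeed, let $V(x)=\min_{a\in S'}x^\top P_ax$ and apply $u=K_ax$ for a minimizing node $a$. Then $V(x(k+1))\le\gamma^2V(x(k))$.

### 2.2 The Horizon of a Graph

The obstruction to accuracy will be a node at which both the past and the future are ambiguous.

**Definition 3 (Crossings).** A *crossing* is a pair of paths $\pi=\pi_-\pi_+$ and $\pi'=\pi'_-\pi'_+$ such that:

- $\pi_-$ and $\pi'_-$ end at the same node, called the *center*;
- $\pi_-$ and $\pi'_-$ are labeled by different words of equal length;
- $\pi_+$ and $\pi'_+$ are labeled by different words of equal length.

The paths $\pi,\pi'$ are its *strands*. Its *size* is the number of edges in one strand.

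Counting edges alone is too rigid, as Example 1 will show. We therefore allow time to be redistributed among the edges, borrowing the retiming operation of Leiserson and Saxe (1991).

**Definition 4 (Horizon).** A *retiming* is a function $\psi:S\to\mathbb R$ such that every edge $e=(a,b,i)$ has nonnegative *duration*

$$c_\psi(e):=1+\psi(b)-\psi(a)\ge0.$$

Durations add along paths. The duration $c_\psi(X)$ of a crossing $X$ is the mean of the durations of its two strands. The *horizon* of $\mathcal G$ is

$$h(\mathcal G):=\sup_{\psi}\ \inf_{X}\ c_\psi(X),\qquad\text{with }\inf\emptyset=\infty.$$

Taking $\psi=0$ shows that $h(\mathcal G)\ge2$. Under any retiming, the duration of a closed path equals its number of edges.

**Lemma 2.** *The horizon is the value of the following linear program in $t\in\mathbb R$, $\psi\in\mathbb R^S$ and $\alpha,\beta\in\mathbb R^{S\times S}$. Maximize $t$ subject to $c_\psi\ge0$, to $t\le\alpha(p,p)+\beta(p,p)$ for all $p\in S$, and to*

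$$\begin{aligned}&\alpha(b,b')\le\alpha(a,a')+\bar c,&&\beta(a,a')\le\beta(b,b')+\bar c,\\ &\alpha(b,b')\le \bar c\ \text{ if } i\ne i',&&\beta(a,a')\le \bar c\ \text{ if } i\ne i',\end{aligned}$$

*for all edges $e=(a,b,i)$ and $e'=(a',b',i')$, where $\bar c=(c_\psi(e)+c_\psi(e'))/2$. In particular, $h(\mathcal G)$ is computable in polynomial time, and a finite horizon is attained by some retiming.*

**Proof.** Take a feasible point and a crossing $X$ with center $p$. Follow $\pi_-$ and $\pi'_-$ from a position where their labels differ. The constraints show that $\alpha(p,p)$ is at most their mean duration. Likewise, $\beta(p,p)$ is at most the mean duration of $\pi_+$ and $\pi'_+$. Hence $t\le c_\psi(X)$.

Conversely, let $\psi$ be a retiming and $t$ a real number with $0\le t\le\inf_Xc_\psi(X)$. Consider the pairs of paths that end at $b,b'$ and carry different words of equal length. Let $\alpha(b,b')$ be the infimum of their mean durations, truncated at $t$. Define $\beta(a,a')$ in the same way from paths starting at $a,a'$. These values satisfy all the constraints. $\square$

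The horizon also has a dual description. A *packing* is a finite list of closed paths, with $N$ edges in total, in which the $2q$ strands of $q\ge1$ crossings are marked as subpaths occupying disjoint positions. The same crossing may be used several times.

**Lemma 3.** *Every packing satisfies $h(\mathcal G)\le N/(2q)$. If $h(\mathcal G)<\infty$, equality holds for some packing.*

**Proof.** Under any retiming the closed paths have total duration $N$. The marked strands have total duration at most $N$, which gives the inequality.

Now let $h=h(\mathcal G)<\infty$, and let $\nu_X\in\mathbb N^E$ count the edges in both strands of $X$. By Dickson's lemma, a subset of $\mathbb N^E$ has finitely many minimal elements. Hence there is a finite set $\mathcal X$ of crossings such that $h$ is the maximum of $t$ subject to $c_\psi\ge0$ and $\nu_X^\top c_\psi\ge2t$ for $X\in\mathcal X$. Linear programming duality gives rational $\lambda_X,\lambda_e\ge0$ with

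$$\sum_{X\in\mathcal X}\lambda_X(\nu_X^\top c_\psi-2t)+\sum_{e\in E}\lambda_ec_\psi(e)=h-t\qquad\forall(\psi,t)\in\mathbb R^S\times\mathbb R.$$

Let $D$ be a common denominator. Take $D\lambda_X$ copies of both strands of each $X$, and $D\lambda_e$ copies of each edge $e$. The coefficient of $t$ shows that there are $2q=D$ strands. The constant term shows that there are $N=Dh$ edges in total. The coefficient of $\psi(a)$ shows that as many of these paths end at $a$ as start at $a$. They can therefore be concatenated into closed paths. $\square$

## 3 Robust Feedback via Graphs of Large Horizon

### 3.1 A Guarantee for Every Graph

For positive semidefinite matrices $Z,Z'$ of size $n+m$, write

$$Z\xrightarrow{\,i\,}Z'\quad\text{when}\quad F_iZF_i^\top\preceq\Pi Z'\Pi^\top.$$

We will also use the fact that, for $P,P'\succ0$,

$$C^\top P'C\preceq P\iff CP^{-1}C^\top\preceq(P')^{-1}.\tag{3}$$

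We first construct matrices $R_v$ suited to a remembered word $v$, and matrices $W_y$ suited to a predicted word $y$. Lyapunov functions indexed by past and future modes appear in Essick et al. (2014) and Della Rossa and Jungers (2024). The superposition of plans below follows Alves Lima et al. (2025), and the norm is a variant of the one in Alves Lima et al. (2026).

**Lemma 4.** *Suppose $\rho(\mathcal F)<1$. Let $g\ge1$ be an integer and $\kappa=4(M+1)g^2n^4$. In suitable state coordinates there are positive semidefinite matrices $R_v$ and $W_y$, indexed by the words of length less than $g$, such that:*

*(a) $R_v\xrightarrow{i}R_{v'}$ if $vi$ is a suffix of $v'$;*

*(b) $W_y\xrightarrow{i}W_{y'}$ if $iy'$ is a prefix of $y$;*

*(c) $R_v\xrightarrow{i}W_y$ for all $v,y,i$;*

*(d) each of these matrices $Z$ satisfies $\Pi Z\Pi^\top\succeq I$ and $F_iZF_i^\top\preceq\kappa I$ for all $i$.*

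**Proof.** *Coordinates.* Let $\nu(x)$ be the infimum of $\sup_w|\Pi z_w|$ over the plans from $x$. It is finite and at least $|x|$. Since plans form a vector space, $\nu$ is a norm. Choose $x_1,\dots,x_n$ in its closed unit ball maximizing $|\det(x_1,\dots,x_n)|$. By Cramer's rule, the coordinates of any $x$ in this basis are at most $\nu(x)$ in absolute value.

From each $x_j$ choose a plan with $\sup_w|\Pi z_w|\le\sqrt2$. Since $(z_{wv})_v$ is a plan from $\Pi z_w$, we have $\nu(\Pi z_w)\le\sqrt2$ for all $w$. Pass to the new coordinates and take these plans as the columns of matrices $L_w$. The entries of $\Pi L_w$ are bounded by $\sqrt2$, so

$$\Pi L_\epsilon=I,\qquad F_iL_w=\Pi L_{wi},\qquad\|\Pi L_w\|^2\le\delta:=2n^2.$$

*Remembered words.* Set $R_v=\sum_sL_sL_s^\top$, where $s$ ranges over the suffixes of $v$. Property (a) follows from $F_iL_s=\Pi L_{si}$. Moreover,

$$\Pi R_v\Pi^\top\succeq I,\qquad F_iR_vF_i^\top\preceq g\delta I.\tag{4}$$

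*Predicted words.* For $y=y_1\cdots y_k$, define the symmetric matrix $J_y$ by

$$x^\top J_yx=\min\sum_{j=0}^k\Big(|\Pi z_j|^2+\sum_{i=1}^M|F_iz_j|^2\Big),$$

where the minimum is subject to $\Pi z_0=x$ and $\Pi z_j=F_{y_j}z_{j-1}$ for $1\le j\le k$. This least-squares problem has a minimizer that is linear in $x$. Write its first element as $z_0=H_yx$, so that $\Pi H_y=I$. The admissible choice $z_j=L_{y_1\cdots y_j}x$ gives

$$I\preceq J_y\preceq(M+1)g\delta I.$$

The term $j=0$ gives $(F_iH_y)^\top F_iH_y\preceq J_y$ for every $i$. If $iy'$ is a prefix of $y$, the elements $z_1,\dots,z_{|y'|+1}$ of the minimizer are admissible for $y'$ from the state $F_iH_yx$. Hence $(F_iH_y)^\top J_{y'}F_iH_y\preceq J_y$.

Set $W_y=\kappa H_yJ_y^{-1}H_y^\top$, and note that $\kappa=(M+1)g^2\delta^2$. By (3), we obtain (b) and

$$\Pi W_y\Pi^\top\succeq g\delta I,\qquad F_iW_yF_i^\top\preceq\kappa I.\tag{5}$$

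Properties (c) and (d) follow from (4) and (5). $\square$

Thus there is no loss in extending a memory, following a prediction, or passing from a memory to a prediction. Any other transition costs a factor of at most $\kappa$. We now arrange to pay this factor only once per horizon.

**Proposition 2.** *For every graph $\mathcal G$ with horizon $h$ and every system $\mathcal F$ with $n$ states,*

$$\gamma_{\mathcal G}(\mathcal F)\le(Mnh)^{4/h}\,\rho(\mathcal F),$$

*where the factor is $1$ if $h=\infty$.*

**Proof.** Let $t=h$ if $h$ is finite, and let $t\ge2$ be arbitrary otherwise. By scaling, and by letting $t\to\infty$ in the second case, it suffices to show that $\rho(\mathcal F)<1$ implies $\gamma_{\mathcal G}(\mathcal F)\le(Mnt)^{4/t}$.

Choose a retiming $\psi$ under which every crossing has duration at least $t$. Apply Lemma 4 with $g=\lceil t\rceil$. Give each edge the positive integer *weight* $d(e)=\lfloor c_\psi(e)\rfloor+1$, so that $c_\psi(e)\le d(e)\le c_\psi(e)+1$.

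*Step 1: assigning matrices.* For $a\in S$ and $\tau\in\{0,\dots,g-1\}$, define two sets of words:

- $\mathrm{In}(a,\tau)$ contains the labels of the paths ending at $a$ with total weight at most $\tau$;
- $\mathrm{Out}(a,\tau)$ contains the labels of the paths starting at $a$ with total weight at most $g-1-\tau$.

Both sets contain $\epsilon$, and all their words have length less than $g$. The first is closed under taking suffixes, and the second under taking prefixes.

Call a set *ambiguous* if it contains two different words of equal length. The two sets cannot both be ambiguous, since this would give a crossing of duration at most $g-1<t$. If $\mathrm{In}(a,\tau)$ is not ambiguous, it is the set of suffixes of one word $v$, and we put $Z_{a,\tau}=R_v$. Otherwise $\mathrm{Out}(a,\tau)$ is the set of prefixes of one word $y$, and we put $Z_{a,\tau}=W_y$.

*Step 2: following an edge.* Let $e=(a,b,i)\in E$ and $\tau'=\tau+d(e)$. Suppose first that $\tau'<g$. Then

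$$\mathrm{In}(a,\tau)\,i\subseteq\mathrm{In}(b,\tau'),\qquad i\,\mathrm{Out}(b,\tau')\subseteq\mathrm{Out}(a,\tau).$$

By the first inclusion, if $Z_{a,\tau}$ is of type $W$, then so is $Z_{b,\tau'}$. The possible pairs of types are therefore $(R,R)$, $(W,W)$ and $(R,W)$. In these cases, the inclusions and properties (a), (b), (c) respectively give $Z_{a,\tau}\xrightarrow{i}Z_{b,\tau'}$.

If $\tau'\ge g$, we use (d) instead. With $\mu=\kappa^{1/g}>1$ and $\bar\tau=\tau'\bmod g$, in all cases

$$F_iZ_{a,\tau}F_i^\top\preceq\mu^{\tau+d(e)-\bar\tau}\,\Pi Z_{b,\bar\tau}\Pi^\top.\tag{6}$$

*Step 3: summing.* As in the sum lift of Debauche et al. (2022), we add these inequalities. Put $Z_a=\sum_{\tau=0}^{g-1}\mu^{\psi(a)-\tau}Z_{a,\tau}$. For each edge, $\tau\mapsto\bar\tau$ is a permutation and $d(e)\le2+\psi(b)-\psi(a)$. Hence (6) gives

$$F_iZ_aF_i^\top\preceq\mu^2\,\Pi Z_b\Pi^\top\qquad\forall(a,b,i)\in E.$$

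Write $Z_a=\begin{bmatrix}Q_a&Y_a^\top\\Y_a&*\end{bmatrix}$, where $Q_a\succ0$ by (d), and set $K_a=Y_aQ_a^{-1}$. By the Schur complement,

$$Z_a\succeq\begin{bmatrix}I\\K_a\end{bmatrix}Q_a\begin{bmatrix}I\\K_a\end{bmatrix}^\top.$$

Therefore $(A_i+B_iK_a)Q_a(A_i+B_iK_a)^\top\preceq\mu^2Q_b$ on every edge. By (3), condition (2) holds with $P_a=Q_a^{-1}$ and $\gamma=\mu$.

Finally, $g\le3t/2$ and $M+1\le3M/2$ give $\kappa\le14Mt^2n^4\le(Mnt)^4$. Hence $\mu\le(Mnt)^{4/t}$. $\square$

### 3.2 Systems on Which a Graph Is Conservative

The converse uses an explicit family of autonomous systems. It combines the planar gap between norms and ellipsoids found by Ando and Shih (1998) with a cyclic state space, as in Jungers et al. (2017).

**Definition 5 (Test systems).** Let $T\ge2$, and choose bits $\theta_j(i),\eta_j(i)\in\{0,1\}$ for $1\le j\le T$ and $i\in\langle M\rangle$. Put

$$O_j(i)=\begin{bmatrix}0&1\\1&0\end{bmatrix}^{\theta_j(i)}\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\eta_j(i)}.$$

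The corresponding *test system of period $T$* is autonomous, with state space $V_0\oplus\dots\oplus V_{T-1}$ and $V_j=\mathbb R^2$. For $1\le j<T$, the matrix $A_i$ maps $V_{j-1}$ to $V_j$ by $O_j(i)$. It maps $V_{T-1}$ to $V_0$ by $\begin{bmatrix}1&1\\0&0\end{bmatrix}O_T(i)$.

Write $A_w=A_{w_k}\cdots A_{w_1}$ for $w=w_1\cdots w_k$. Every column of every $A_w$ is a signed basis vector, so a test system has $\rho=1$. The first basis vector $\xi$ of $V_0$ satisfies $A_w\xi=\pm\xi$ whenever $|w|=T$.

Given a solution of (2) for a test system, let $\phi(a)=(\xi^\top P_a\xi)^{1/2}$. Define the *loss* of a path $\omega$ with $T$ edges from $a$ to $b$ by

$$\Delta(\omega)=T\ln\gamma+\ln\phi(a)-\ln\phi(b).$$

Applying (2) along $\omega$ gives $\phi(b)\le\gamma^T\phi(a)$, so $\Delta(\omega)\ge0$.

**Lemma 5.** *Fix a solution of (2) for each test system of period $T$, all with the same $\gamma$. Draw the bits independently and uniformly. Then every crossing of size $T$, with strands $\omega$ and $\omega'$, satisfies*

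$$\mathbb E[\Delta(\omega)+\Delta(\omega')]\ge\tfrac14\ln2.$$

**Proof.** Let the strands run from $a$ to $b$ and from $a'$ to $b'$, reaching the center $p$ after $j$ edges. Write their labels as $vy$ and $v'y'$, with $|v|=|v'|=j$.

The vector $x=A_v\xi\in V_j$ equals $\pm\mathbf e_1$ or $\pm\mathbf e_2$, according to the parity of $\sum_{k\le j}\theta_k(v_k)$. For $z\in V_j$ we have $A_yz=(fz)\xi$, where the row vector $f$ equals $\pm[1\ \ 1]$ or $\pm[1\ \ {-1}]$, according to the parity of $\sum_{k>j}\eta_k(y_{k-j})$. Define $x'$ and $f'$ likewise.

Since $v\ne v'$ and $y\ne y'$, with probability $1/4$ both parities differ between the two strands. In that event,

$$\left|\det\begin{bmatrix}fx&fx'\\f'x&f'x'\end{bmatrix}\right|=2.$$

Equip $V_j$ with the inner product obtained by restricting $P_p$. By (2), the norm of $x$ is at most $\gamma^j\phi(a)$, and the dual norm of $f$ is at most $\gamma^{T-j}/\phi(b)$. The analogous bounds hold for $x'$ and $f'$. In an orthonormal basis, factor the matrix above as $\begin{bmatrix}f\\f'\end{bmatrix}[x\ \ x']$. Hadamard's determinant inequality, applied to both factors, gives

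$$2\le\gamma^{2T}\frac{\phi(a)\phi(a')}{\phi(b)\phi(b')}=e^{\Delta(\omega)+\Delta(\omega')}.$$

The claim follows because losses are always nonnegative. $\square$

**Proposition 3.** *If $h=h(\mathcal G)<\infty$, there is a test system $\mathcal F$ with fewer than $16h$ states such that*

$$\rho(\mathcal F)=1\qquad\text{and}\qquad\gamma_{\mathcal G}(\mathcal F)\ge2^{1/(96h\log_24h)}.$$

**Proof.** By Lemma 3, there is a packing with $N=2qh$. The sizes of its $q$ crossings sum to at most $qh$, so at least half of them lie in $[2,2h]$. This interval is covered by the intervals $(k/2,k]$ with $k=2,4,\dots,2^J$, where $J=\lceil\log_22h\rceil<\log_24h$. For one such $k$, the interval $(k/2,k]$ contains the sizes of $q'\ge q/(2J)$ crossings. Call these crossings *selected*, and set $T=2k$. Test systems of period $T$ have $4k<16h$ states.

Let $\gamma$ exceed $\gamma_{\mathcal G}$ for each of these finitely many test systems, and fix solutions of (2). Regard each closed path of the packing as periodic. Each of the $N$ positions starts a *window* of $T$ consecutive edges. When the losses of all windows are added, the terms $\ln\phi$ cancel:

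$$\sum_{\text{windows }\omega}\Delta(\omega)=NT\ln\gamma.\tag{7}$$

Take a selected crossing and an offset $s\in\{0,\dots,k-1\}$. Extend each strand backwards by $s$ edges along its closed path, and then forwards until it has $T$ edges. The two resulting windows form a crossing of size $T$. There are $q'k$ choices of crossing and offset.

A given window arises at most three times in this way, because the selected strands occupy disjoint positions and each has more than $T/4$ edges. By Lemma 5, identity (7) and the nonnegativity of losses,

$$3NT\ln\gamma\ge\tfrac14q'k\ln2.$$

Substituting $N=2qh$, $T=2k$ and $q'\ge q/(2J)$ gives $\ln\gamma\ge(\ln2)/(96hJ)$. It remains to let $\gamma$ decrease to the largest value of $\gamma_{\mathcal G}$ among these test systems. $\square$

Propositions 2 and 3 together give the following estimate.

**Corollary 1 (Worst-case conservatism).** *Let $h=h(\mathcal G)<\infty$ and $n\ge16h$. Then*

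$$\frac{\ln2}{96\,h\log_24h}\ \le\ \sup_{\mathcal F}\ \ln\frac{\gamma_{\mathcal G}(\mathcal F)}{\rho(\mathcal F)}\ \le\ \frac{4\ln(Mnh)}{h},$$

*where $\mathcal F$ ranges over the systems with at most $n$ states and $\rho(\mathcal F)>0$. The same bounds hold when $\mathcal F$ is restricted to autonomous systems.*

### 3.3 Exact Families: Robust Case

We next determine when feasibility implies stabilizability. Unlike in stability analysis, path-completeness is not enough (see Example 4).

**Proposition 4.** *The implication "$\gamma_{\mathcal G}(\mathcal F)<1\Rightarrow$ RFS" holds for all systems if and only if $\mathcal G$ contains a complete subgraph.*

**Proof.** Sufficiency is Proposition 1. Suppose there is no complete subgraph. We can then delete all nodes one at a time, always removing a node $a$ for which some label $\lambda(a)$ leads to no currently remaining node. If $a$ is removed at step $r(a)$, then

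$$(a,b,\lambda(a))\in E\ \Longrightarrow\ r(b)<r(a).$$

Consider the scalar system with $M$ inputs given by $A_i=1$ and $B_i=M\mathbf e_i^\top-\mathbf 1^\top$. For any input, the $M$ possible successors of $x$ have mean $x$. Some mode therefore prevents $|x|$ from decreasing, so the system is not RFS.

With $K_a=\mathbf e_{\lambda(a)}$, however, $A_i+B_iK_a$ equals $M$ if $i=\lambda(a)$ and $0$ otherwise. Thus (2) holds with $P_a=(2M)^{2r(a)}$ and $\gamma=1/2$. $\square$

The deletion procedure also decides in polynomial time whether a complete subgraph exists.

**Definition 6 (Exact families).** A nonempty family $\mathfrak G$ of graphs on $\langle M\rangle$ is *exact in the robust case* if, for all $n,m$ and all $\mathcal F$, system (1) is RFS if and only if $\gamma_{\mathcal G}(\mathcal F)<1$ for some $\mathcal G\in\mathfrak G$.

**Theorem 1.** *For a nonempty family $\mathfrak G$ of graphs on $\langle M\rangle$, the following are equivalent, with systems ranging over all dimensions:*

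*(i) $\sup_{\mathcal G\in\mathfrak G}h(\mathcal G)=\infty$;*

*(ii) $\inf_{\mathcal G\in\mathfrak G}\gamma_{\mathcal G}(\mathcal F)\le\rho(\mathcal F)$ for every system;*

*(iii) every RFS system has $\gamma_{\mathcal G}(\mathcal F)<1$ for some $\mathcal G\in\mathfrak G$;*

*(iv) every autonomous system with $\rho(\mathcal F)<1$ has $\gamma_{\mathcal G}(\mathcal F)<1$ for some $\mathcal G\in\mathfrak G$.*

*The family is exact in the robust case if and only if (i) holds and each member contains a complete subgraph.*

**Proof.** Proposition 2 gives (i)$\Rightarrow$(ii), and Lemma 1 gives (ii)$\Rightarrow$(iii). Statement (iv) is a special case of (iii).

Suppose all horizons are at most $H<\infty$. Let $\mathcal F$ be the direct sum of all test systems with at most $16H$ states, so that $\rho(\mathcal F)=1$. A solution of (2) for $\mathcal F$ restricts to a solution for each summand. By Proposition 3,

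$$\gamma_{\mathcal G}(\mathcal F)\ge\zeta:=2^{1/(96H\log_24H)}>1\qquad\forall\mathcal G\in\mathfrak G.$$

Dividing the matrices of $\mathcal F$ by $\zeta$ gives a system violating (iv). Hence (iv)$\Rightarrow$(i). The last assertion follows from Proposition 4. $\square$

### 3.4 Examples: Robust Case

#### 3.4.1 Example 1: De Bruijn graphs and feedback trees

The nodes of the De Bruijn graph $\mathcal H^l(M)$ record the last $l$ labels. Paths that end at the same node and carry different words of equal length have at least $l+1$ edges. Taking $\psi=0$ therefore gives $h\ge l+2$.

Conversely, draw a starting node, a word $w$ of length $l$ and two labels $i,j$, independently and uniformly. The paths from that node labeled $iwj$ and $(i+1)w(j+1)$, with labels taken modulo $M$, form a crossing. All four endpoints are uniformly distributed, so its expected duration is $l+2$ under every retiming. Hence

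$$h(\mathcal H^l(M))=l+2.$$

Conjecture 1 of Della Rossa et al. (2024) is thus a special case of Theorem 1.

The feedback tree of order $T\ge1$ has the words of length at most $T$ as nodes. Label $i$ leads from $w$ to $wi$ if $|w|<T$, and returns to $\epsilon$ otherwise. For every $T$ there is a crossing of size $2$ centered at $\epsilon$. However, $\psi(w)=-|w|$ gives duration $T+1$ to the return edges and $0$ to the others. Each strand of a crossing contains a return edge, so $h\ge T+1$. The closed paths through $\epsilon$ labeled $1^{T+1}$ and $2^{T+1}$ form a packing with $q=1$, so $h=T+1$. Theorem 1 thus recovers the robust characterization of Alves Lima et al. (2025).

#### 3.4.2 Example 2: dwell-time and modular counters

Let a node $(i,d)$ record the last mode $i$ and the number $d$ of consecutive steps for which it has been active, capped at $T\ge2$. The words $121$ and $221$ both label closed paths at $(1,1)$. Traversing each of them twice gives a crossing of duration $6$ under every retiming. Hence $h\le6$ for all $T$.

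Next, suppose each label acts as a permutation of the nodes. This includes graphs that count time, or occurrences of each mode, modulo an integer. At a uniformly random center, take the crossing with strands labeled $11$ and $22$. Its endpoints are uniformly distributed, so $h=2$, however long the shortest cycle is.

All these graphs are complete. By Theorem 1, there is a single stable system that none of them certifies.

#### 3.4.3 Example 3: prediction in place of memory

For $T\ge1$, take as nodes the words $v$ with $|v|<T$ and the barred words $\bar y$ with $|y|\le T$. From $v$, label $i$ leads to $vi$ if $|v|<T-1$, and to $\overline{vi}$ otherwise. From $\overline{iy}$, label $i$ leads to $\bar y$. Every other label at a barred node returns to $\epsilon$. This complete graph memorizes $T$ modes and then guesses that they will repeat.

Set $\psi(v)=-|v|$ and $\psi(\bar y)=|y|-2T$. Return edges have duration at least $T+1$, and all other edges have duration $0$. Without return edges, an unbarred node has a unique past and a barred node has a unique future. Every crossing therefore contains a return edge, and $h\ge(T+1)/2$. The family is exact.

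Yet a barred node with $|y|<T$ is entered by every label, so it does not determine even the last mode. For $|w|=T$, the closed path from $\epsilon$ labeled $wwi$ spends $T$ of its $2T+1$ steps at such nodes. Memory of the past alone therefore does not explain exactness.

## 4 Mode-Dependent Case

### 4.1 Exact Families: Mode-Dependent Case

The mode-dependent conditions replace (2) by

$$(A_i+B_iK_{a,i})^\top P_b(A_i+B_iK_{a,i})\preceq\gamma^2P_a\qquad\forall(a,b,i)\in E,\tag{8}$$

again with $P_a\succ0$. A family is *exact in the mode-dependent case* if, in all dimensions, MDFS is equivalent to feasibility of (8) with $\gamma<1$ for some member.

Define a system $\widetilde{\mathcal F}$ with the same matrices $A_i$, input $\tilde u=(u_1,\dots,u_M)\in\mathbb R^{Mm}$, and $\widetilde B_i\tilde u=B_iu_i$. Then $\mathcal F$ is MDFS exactly when $\widetilde{\mathcal F}$ is RFS, and (8) for $\mathcal F$ is (2) for $\widetilde{\mathcal F}$. Proposition 2 does not involve the number of inputs, and the test systems are autonomous. Hence Propositions 2 and 3 and Corollary 1 hold unchanged for the mode-dependent rates $\gamma_{\mathcal G}(\widetilde{\mathcal F})$ and $\rho(\widetilde{\mathcal F})$.

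The class of graphs giving valid conditions is larger than in the robust case.

**Definition 7 (Completeness with look-ahead).** A graph is *complete with look-ahead* if there is a nonempty set $\mathcal R\subseteq S\times\langle M\rangle$ such that, for all $(a,i)\in\mathcal R$ and $j\in\langle M\rangle$, some node $b$ satisfies $(a,b,i)\in E$ and $(b,j)\in\mathcal R$.

A complete subgraph $S'$ provides such a set, namely $S'\times\langle M\rangle$. The next statement extends Proposition 4 of Della Rossa et al. (2024), which assumes a complete and deterministic graph, and shows that no further extension is possible.

**Proposition 5.** *Feasibility of (8) with $\gamma<1$ implies MDFS for all systems if and only if $\mathcal G$ is complete with look-ahead.*

**Proof.** *Sufficiency:* Every mode occurs in some pair of $\mathcal R$. Define $U_i(x)=\min\{x^\top P_ax:(a,i)\in\mathcal R\}$, and let $\Phi_i(x)=K_{a,i}x$ for a minimizing node $a$. For any next mode $j$, Definition 7 and (8) give

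$$U_j(A_ix+B_i\Phi_i(x))\le\gamma^2U_i(x).$$

The closed loop is therefore uniformly exponentially stable.

*Necessity:* Suppose no such $\mathcal R$ exists. Deleting pairs one at a time, as in Proposition 4, gives integer ranks $r(a,i)$ and labels $\lambda(a,i)$ such that

$$(a,b,i)\in E\ \Longrightarrow\ r(b,\lambda(a,i))<r(a,i).$$

Take $n=m=M$, $A_i=\mathbf 1\mathbf e_i^\top$ and $B_i=MI-\mathbf 1\mathbf 1^\top$. For any input, the entries of $A_ix+B_iu$ have mean $x_i$. Choosing a mode that maximizes $|x_i|$ prevents the maximum norm from decreasing, so the system is not MDFS.

With $K_{a,i}=\mathbf e_{\lambda(a,i)}\mathbf e_i^\top$, we have $A_i+B_iK_{a,i}=M\mathbf e_{\lambda(a,i)}\mathbf e_i^\top$. Then (8) holds with $\gamma=1/2$ and $P_a=\operatorname{diag}\big((2M)^{2r(a,j)}\big)_{j\in\langle M\rangle}$. $\square$

**Theorem 2.** *A nonempty family $\mathfrak G$ is exact in the mode-dependent case if and only if each member is complete with look-ahead and $\sup_{\mathcal G\in\mathfrak G}h(\mathcal G)=\infty$.*

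**Proof.** If the supremum is infinite, Theorem 1(iii) applied to $\widetilde{\mathcal F}$ shows that every MDFS system is detected. Otherwise, the failure of Theorem 1(iv) gives a stable autonomous system that is not detected. Proposition 5 completes the proof. $\square$

Combining Theorems 1 and 2 gives a transfer from analysis to synthesis.

**Corollary 2.** *For a nonempty family of complete graphs, exactness in the robust case, exactness in the mode-dependent case, and certification of every autonomous system with $\rho<1$ are equivalent.*

**Remark 1 (Comparison with existing results).** By Theorem 2 and Example 1, De Bruijn graphs are exact in the mode-dependent case. This disagrees with the way a negative result of Lee and Khargonekar (2009) is quoted in Della Rossa et al. (2024, Remark 5). We have not re-examined that result, but the positive statement has an independent check. By Alves Lima et al. (2025, Theorem 2), an MDFS system satisfies the feedback-tree LMIs for some order $T$. For each word $w$ of length $T$, add the LMI variables attached to all suffixes of $w$. Adding the corresponding inequalities gives the De Bruijn LMIs of order $T$. $\triangle$

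### 4.2 Example 4

Reversing all edges preserves the horizon, as one sees by replacing $\psi$ with $-\psi$. The dual De Bruijn graph of order $l\ge1$ therefore has horizon $l+2$. Its edges lead from $i_1\cdots i_l$ to $i_2\cdots i_lj$ and carry the label $i_1$. It is path-complete, that is, every word labels a path. Since each node has only one outgoing label, it contains no complete subgraph, and its robust conditions do not imply RFS.

For $l=1$ it is complete with look-ahead, with $\mathcal R=\{(i,i):i\in\langle M\rangle\}$. This gives the mode-dependent Lyapunov functions of Daafouz et al. (2002). For $l\ge2$ a node prescribes the next two labels, so Definition 7 fails and (8) does not imply MDFS.

## 5 Conclusions

The horizon extends the De Bruijn order to all labeled graphs. It is computed by one linear program and determines worst-case conservatism, up to logarithmic factors, once the state dimension is at least $16h$. Together with the two completeness properties, it characterizes the families of graphs that are exact for robust and for mode-dependent stabilization.

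Two questions remain open. We do not know whether the logarithm in Proposition 3 can be removed while keeping the dimension linear in $h$. Also, the test systems grow with the horizon, so our results do not decide whether a family of bounded horizon can be exact in one fixed dimension $n\ge2$.
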